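# Paradoxes in Lookahead and the Worst-Case Budget of the KG(∗) Policy

Claude

*Autonomous unpublished manuscript*

We study Bayesian ranking and selection with $M$ alternatives, independent normal priors, and normal samples whose variances are known and may be unequal. The KG(∗) policy responds to nonconcavity in the value of information by valuing batches of measurements of one alternative. We determine how large its budget must be to guarantee, over all priors and sampling variances, *some* positive fraction of the value of information that an optimal policy obtains from $N\ge2$ measurements. As $M\to\infty$, the answer is $N\exp(\Theta(M^{1/3}))$, uniformly in $N$. For $N=2$, the logarithm of this budget is asymptotic to $(M(\log 2)^2/2)^{1/3}$. Reweighting the batches does not change these thresholds. In our examples for $N=2$, whose prior means are far apart, the myopic knowledge-gradient policy with $M$ measurements beats KG(∗) with superpolynomially many by an arbitrarily large factor.

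*Key words:* value of information; ranking and selection; knowledge gradient; worst-case analysis

## 1. Introduction

A firm choosing among projects may find that no single test is likely to change its decision. This can happen for two reasons:

- Tests are noisy, so a challenger must be tested many times before it can displace the favorite.
- The favorite is itself uncertain, and the likeliest upset combines bad news about the favorite with good news about a challenger.

The knowledge-gradient (KG) policy (Gupta and Miescke 1996, Frazier et al. 2008) values one measurement at a time and sees neither effect. Frazier and Powell (2010) analyze the first effect and develop a remedy, KG(∗), which first appeared in Chick and Frazier (2009). It credits each alternative with the best average value of a batch of measurements that fits in the remaining budget. Their Theorem 3 shows that KG(∗) is optimal for a budget of one and in the limit of an infinite budget. We ask how far this guarantee can be extended to the budgets in between.

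The closest earlier result is due to Tolpin and Shimony (2009, Theorem 2). When measurements are free, their related blinkered policy obtains a $1/M$ fraction of the optimal value of information, provided that measurements of different alternatives are mutually submodular. They show that this is tight using abstract value functions. Wang and Powell (2016) give bounds for KG that also assume submodularity. Such assumptions exclude the second effect above, although information is known to be superadditive in some problems (Howard 1966), including selection problems (Shperberg and Shimony 2017). Russo and Van Roy (2018) discuss weaknesses of KG(∗) for cumulative reward. Guha and Munagala (2007) and Goel et al. (2009) give approximation guarantees for other policies, measured in total reward. We know of no earlier bound on the budget that KG(∗) needs for a multiplicative guarantee over all independent normal priors.

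We first show that, with equal budgets, there is no such guarantee once there are three alternatives and two measurements. Following a standard practice for online algorithms (Sleator and Tarjan 1985), we then let KG(∗) take $T$ measurements against an optimal policy's $N$. Equal allocation matches that policy with $T=MN$. For KG(∗), we prove that the threshold for any positive guarantee is

$$T=N\exp\big(\Theta(M^{1/3})\big),$$

and for $N=2$ we find the constant in the exponent.

These are worst-case results. The examples use unequal sampling variances and gaps of many prior standard deviations. Above the threshold, the guaranteed fraction may depend on $M$, $N$, and $T$, and we do not estimate it.

Section 2 defines the problem. Section 3 describes the examples, §4 treats equal budgets, and §5 states the matching bounds. The longer proofs are in the appendix.

## 2. The Ranking and Selection Problem

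A *problem* consists of independent priors $\theta_i\sim\mathcal N(\mu_i,\sigma_i^2)$ and sampling variances $\lambda_i$, with $\sigma_i,\lambda_i>0$, for $i=1,\dots,M$. A policy with budget $T$ takes one measurement at each time $t=0,\dots,T-1$. Just before that measurement, let $R_t=T-t$ be the remaining budget, let $\mu_i(t)$ be the posterior mean, and let $n_i(t)$ count the past measurements of $i$. Put $b_i(t)=\lambda_i/\sigma_i^2+n_i(t)$.

A further $m$ measurements of $i$ change $\mu_i(t)$ by a centered normal variable with variance

$$w_i(t,m)=\frac{\lambda_i m}{b_i(t)(b_i(t)+m)}.$$

We write $w_i(t)=w_i(t,R_t)$. One measurement changes the mean by $\sqrt u\,Z$, where $u=w_i(t,1)$ is the *step variance* and the *innovation* $Z$ is standard normal. The successive step variances of an alternative decrease.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, let $f(x)=x\Phi(x)+\varphi(x)$, and define

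$$h(g,w)=\mathbb E(\sqrt w Z-g)^+=\sqrt w\,f(-g/\sqrt w).$$

This function decreases in $g$ and increases in $w$. The value of $m$ measurements of $i$ alone is

$$v_i(t,m)=h\Big(\big|\mu_i(t)-\max_{j\ne i}\mu_j(t)\big|,\ w_i(t,m)\Big)$$

(Frazier and Powell 2010, Proposition 1). Since $f(-x)=\varphi(x)\int_0^\infty ye^{-xy-y^2/2}dy$, we have, for $x=g/\sqrt w\ge0$,

$$-2\log h(g,w)=x^2+2\log(1+x^2)-\log w+O(1),\tag{1}$$

where the error is bounded by an absolute constant. All logarithms are natural.

KG measures an alternative maximizing $v_i(t,1)$, and KG(∗) one maximizing $\max_{1\le m\le R_t}v_i(t,m)/m$. We treat a wider class.

**Definition.** A deterministic policy is a *batch policy* if, for each $M$ and $T$, there is $c\in(0,1]$ such that in every problem the measured alternative $i$ always satisfies $v_i(t,R_t)\ge c\max_jv_j(t,R_t)$.

KG(∗) is a batch policy with $c=1/T$, and the blinkered policy with free measurements is one with $c=1$. So is any policy obtained from KG(∗) by replacing $1/m$ with positive weights depending on $m$ and $R_t$.

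The value of information of a policy $\pi$ is $V^\pi(T)=\mathbb E\max_i\mu_i(T)-\max_i\mu_i$. Let $V^*(N)$ be its supremum over all sequential policies with budget $N$. We study

$$\rho^\pi(M,N,T)=\inf\frac{V^\pi(T)}{V^*(N)},$$

where the infimum is over problems with $M$ alternatives.

Throughout, $A$ is an alternative with the largest prior mean, and $g_j(t)=\mu_A(t)-\mu_j(t)$. Define the nonnegative martingale

$$U_t=\mathbb E_t\big[\max_i\mu_i(T)-\mu_A(T)\big],\qquad U_0=V^\pi(T).$$

**Lemma 1.** *For any policy, $V^\pi(T)\le\sum_{j\ne A}\mathbb E(-g_j(T))^+$, with equality if $M=2$. If the step variances of the measurements of $A$ and $j$ surely total at most $W$, then $\mathbb E(-g_j(T))^+\le h(g_j(0),W)$. Equality holds if they surely total $W$.*

*Proof.* The first claim bounds a maximum of nonnegative terms by their sum. For the second, let $W_t$ be the total before time $t$. Then $h(g_j(t),W-W_t)$ is a martingale, and $h(g,w)\ge h(g,0)=(-g)^+$. □

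The next lemma follows the argument of Tolpin and Shimony (2009).

**Lemma 2.** *For a batch policy, any $t<T$, and any $j\ne A$,*

$$U_t\ge c^T\,h\big(g_j(t),\max\{w_A(t),w_j(t)\}\big).$$

*Proof.* Let $G_t=\mathbb E_t\max_i\mu_i(T)-\max_i\mu_i(t)$. Backward induction gives $G_t\ge c^{R_t}\max_iv_i(t,R_t)$, because if $i$ is measured then

$$G_t\ge v_i(t,1)+c^{R_t-1}\mathbb E_tv_i(t+1,R_t-1)\ge c^{R_t-1}v_i(t,R_t).$$

Hence $U_t\ge c^T[v_i(t,R_t)+\max_k\mu_k(t)-\mu_A(t)]$ for every $i$. The bracket is the expectation of $\max_k\mu_k-\mu_A$ after $R_t$ measurements of $i$. For $i\in\{A,j\}$, it is at least $h(g_j(t),w_i(t))$. □

## 3. Decoys

Suppose $A$ and a challenger $B$ have unit prior variances and means a distance $z$ apart. For large $z$, learning one of them is worth roughly $e^{-z^2/2}$, while learning both is worth roughly $e^{-z^2/4}$. A third alternative worth $e^{-Sz^2/2}$, with $1/2<S<1$, looks better than either and is worth much less than the pair. We call alternatives other than $A$ and $B$ *decoys*.

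A *decoy system* is a list of $M-2$ pairs $(\alpha_j,a_j)$ with $\alpha_j>1/2$ and $a_j>0$. Decoy $j$ has *score*

$$S_j(b,R)=\alpha_j\,\frac b{a_j}\Big(1+\frac bR\Big).$$

A *run* starts with $b_j=a_j$. For $R=T,T-1,\dots,N$, it picks a decoy with least score $S_j(b_j,R)$ and increases that $b_j$ by one.

**Lemma 3.** *Let $T\ge N\ge2$. Suppose that in every run of some decoy system the least score is below $1$ at every step. Then there is a problem such that, when its prior means are multiplied by $z\to\infty$, every batch policy has $V^\pi(T)/V^*(N)\to0$.*

## 4. The Equal-Budget Case

**Proposition 1.** *KG(∗) is optimal for every budget when $M=2$. If $M\ge3$ and $N\ge2$, then $\rho^\pi(M,N,N)=0$ for every batch policy.*

The first statement parallels a result of Frazier et al. (2008) for KG with a common sampling variance.

*Proof.* Let $M=2$. If the next step variance of one alternative is smaller than each of the next $R_t$ step variances of the other, then the other has strictly greater value at every batch size. So KG(∗) always takes one of the $R_t$ largest remaining step variances. Its total variance is therefore the largest possible, and Lemma 1 gives optimality.

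For $M\ge3$, apply Lemma 3 with $T=N$, $\alpha_j=0.6$, and $a_j=1/2$. □

## 5. The General Case

Let $\kappa=((\log2)^2/2)^{1/3}\approx0.62$.

### 5.1. The Lower Bound

**Theorem 1.** *For each $\varepsilon\in(0,\kappa)$ there is $M_0$ such that, if $M\ge M_0$, $N\ge2$, and*

$$N\le T\le N\exp\big((\kappa-\varepsilon)M^{1/3}\big),$$

*then $\rho^\pi(M,N,T)=0$ for every batch policy.*

The cube root has an informal explanation. Let $H=\log(T/N)$. The least score can at most double during a run, so it may rise by a fraction of order $\eta=1/H$ each time $R$ halves. A decoy with $b$ much larger than $\eta R$ drops out, because the shrinking budget raises its score too quickly. A decoy with $b$ of order $\eta R$ absorbs about $\eta^2R$ measurements per halving. Each halving thus needs about $H^2$ decoys, and the whole run needs about $H^3$.

On the same problems, the myopic policy does far better.

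**Corollary 1.** *For the problems constructed in Theorem 1 with $N=2$, as $z\to\infty$,*

$$\liminf\frac{V^{\mathrm{KG}}(M)}{V^*(2)}\ge1\qquad\text{and}\qquad\frac{V^{\mathrm{KG}(*)}(T)}{V^{\mathrm{KG}}(M)}\to0.$$

### 5.2. The Upper Bound

No other choice of priors or sampling variances does substantially more damage.

**Theorem 2.** *Let $\pi$ be a batch policy.*

(a) *There is an absolute constant $C$ such that $\rho^\pi(M,N,T)>0$ whenever $M,N\ge2$ and $T\ge N\exp(CM^{1/3})$.*

(b) *For each $\varepsilon>0$ there is $M_0$ such that $\rho^\pi(M,2,T)>0$ whenever $M\ge M_0$ and $T\ge\exp((\kappa+\varepsilon)M^{1/3})$.*

The proof reweights the observations toward the rare outcomes on which a neglected pair is valuable. Along such an outcome, the decoys obey the hypothesis of the following deterministic lemma.

**Lemma 4.** *Fix $\Omega,\varepsilon>0$, and let $M$ be sufficiently large. Consider the times $t_0,\dots,t_1<T$ of a measurement history with at most $M$ decoys, and suppose that all but at most $F$ of these measurements go to decoys. Let $L$ be a function on these times with $\max L-\min L\le\Omega$. Suppose that*

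$$\log\frac{w_j(s)}{w_j(t)}\le L(t)-L(s)\tag{2}$$

*whenever $t_0\le s<t\le t_1$ and decoy $j$ is measured at time $t$. Then*

$$R_{t_0}\le M(R_{t_1}+F+M)\exp\big((1+\varepsilon)(M\Omega^2/2)^{1/3}\big).$$

## 6. Conclusion

Valuing batches lets a policy see that repeated measurements of one alternative reinforce each other. It can also keep the policy occupied with such batches while a far more valuable pair goes unmeasured. For independent normal priors with arbitrary known sampling variances, the worst-case cost is a factor $\exp(\Theta(M^{1/3}))$ in the budget, however the batches are weighted. The constant in the exponent for $N\ge3$ remains open, as does the size of the guarantee above the threshold.

## Appendix. Proofs

### Proof of Lemma 3

Give $A$ and $B$ means $0$ and $-z$, prior variance $1$, and sampling variance $\lambda_0\le1/2$. Give decoy $j$ mean $-z\sigma\sqrt{\alpha_j}$, prior variance $\sigma^2$, and sampling variance $a_j\sigma^2$. Choose $\sigma\ge2$ so that $\alpha_j\sigma^2/(\sigma^2+1)>1/2$ for all $j$. If no mean has moved, then $g_j^2/w_j(t)=z^2S_j(b_j(t),R_t)$.

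Generate $T$ innovations for each decoy in advance, and let $\mathcal G$ be the event that all are at most $\delta z$ in absolute value. Then $\mathbb P(\mathcal G^c)\le2MTe^{-\delta^2z^2/2}$.

Take $\delta$ small. On $\mathcal G$, as long as $A$ and $B$ are unmeasured, they have the two largest means. By (1), the quantity $-2z^{-2}\log v_i(t,R_t)$ is then at least $1-o(1)$ for $A$ and $B$. For a decoy it equals the score up to $O(\delta)+o(1)$.

Scores take finitely many values. We can therefore fix $\delta$, independently of $\lambda_0$, so that for large $z$ the policy follows a run on $\mathcal G$. It then gives at most $N-1$ measurements to $A$ and $B$.

Let $W(n)$ be the largest total variance of $n$ measurements of $A$ and $B$. It increases strictly in $n$, and $W(2)=2/(1+\lambda_0)$. Apply Lemma 1, conditioning on the decoys' innovations in the term for $B$:

$$V^\pi(T)\le h(z,W(N-1))+\mathbb P(\mathcal G^c)h(z,2)+\sum_jh(z\sigma\sqrt{\alpha_j},\sigma^2+1).$$

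On the other hand, $V^*(N)\ge h(z,W(N))$. For small $\lambda_0$, the number $1/W(N)\le(1+\lambda_0)/2$ is strictly less than each of $1/W(N-1)$, $\tfrac12+\delta^2$, and $\alpha_j\sigma^2/(\sigma^2+1)$. By (1), the ratio tends to zero. □

### Proof of Theorem 1

For $\delta\in(0,1/100)$, set

$$H=(\kappa-\varepsilon)M^{1/3},\quad\alpha=\tfrac12+\delta,\quad\omega=\log\frac{1-3\delta}\alpha,\quad\eta=\frac\omega{H+2},\quad J=\frac{2(1+10\delta)}{\eta^2}.$$

Limits in this proof are as $M\to\infty$ and are uniform in $N$ and $T$.

Take one *graded* decoy $(\alpha,a)$ for each $a\in\{e^{k/J}:k\in\mathbb Z\}\cap[\delta\eta N/2,\eta T]$. Their number is at most

$$J\big(H+\log(2/\delta)\big)+1\sim(1+10\delta)\Big(\frac{\log2}\omega\Big)^2\Big(1-\frac\varepsilon\kappa\Big)^3M.$$

Fix $\delta$ so that the coefficient of $M$ is below $1$. For large $M$, at least $M^{3/4}$ decoys remain. Make them *reserve* decoys, with parameters $(1-2\delta,\delta)$. A reserve decoy always has score above $1-2\delta$, and its score is below $1$ until it is picked.

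Let $\Gamma(r)=e^{2\eta}(T/r)^\eta$. On $[N,T]$ we have $1\le\Gamma\le2$ and $\alpha\Gamma\le1-3\delta$. We claim that in every run the least score is at most $\alpha\Gamma(R)$ whenever $R\ge\max\{N,M^{3/4}\}$. If so, no reserve decoy is picked at these steps, and an unused one is available at each later step. Lemma 3 then proves the theorem.

Suppose the claim first fails at budget $R$. Let $m=\lceil\delta R\rceil\le2\delta R$, and consider the graded decoys with

$$x_j:=a_j\Gamma(R)/R\in[\delta\eta,\eta].$$

Define $\bar b_j(r)$ by $S_j(\bar b_j(r),r)=\alpha\Gamma(r)$. For $r\ge R$ we have $\bar b_j(r)/r\le x_j$, and implicit differentiation gives

$$-r\,\bar b_j'(r)\ge\frac{\bar b_j(r)(\eta-x_j)}{1+2\eta}\ge0.$$

For $r\in[R,R+m]$ we also have $\bar b_j(r)\ge2^{-\eta}x_jR/(1+\eta)$. Integrating, and using $R\log(1+m/R)\ge(1-\delta)m$, we obtain

$$\bar b_j(R)-\bar b_j(R+m)\ge(1-o(1))(1-\delta)\,x_j(\eta-x_j)\,m.\tag{3}$$

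After all steps with budget above $R+m$, we have $b_j\le\bar b_j(R+m)+1$. Indeed, if $j$ was last picked at a budget $r>R+m$, then the claim held there, so $b_j-1\le\bar b_j(r)\le\bar b_j(R+m)$. If $j$ has not been picked, then $b_j=a_j\le\bar b_j(R+m)$, because

$$1+a_j/(R+m)\le1+\eta\le\Gamma(2T)\le\Gamma(R+m).$$

At budget $R$ we have $b_j>\bar b_j(R)$. So $j$ was picked at least $\bar b_j(R)-\bar b_j(R+m)-1$ times in the intervening steps, of which there are at most $m$.

The $x_j$ form a geometric grid of ratio $e^{1/J}$ across $[\delta\eta,\eta]$. There are $O(J)=o(m)$ of them, and

$$\sum_jx_j(\eta-x_j)\sim J\int_{\delta\eta}^\eta(\eta-x)\,dx=(1+10\delta)(1-\delta)^2.$$

Summing (3) gives $1\ge(1+10\delta)(1-\delta)^3-o(1)$, which is false for large $M$. □

### Proof of Corollary 1

With probability tending to one, the decoys' means move by $o(z)$. While $A$ and $B$ are unmeasured, $-2z^{-2}\log v_i(t,1)$ then tends to $1+\lambda_0\le3/2$ for both. For a decoy that has already been measured, it tends to

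$$S_j(b_j,1)\ge\tfrac12(1+1/a_j)(2+a_j)>2.$$

So, with probability tending to one, one of the first $M-1$ measurements of KG goes to $A$ or $B$. Its next measurement is worth at least as much as a measurement of the other. Hence $V^{\mathrm{KG}}(M)\ge(1-o(1))h(z,W(2))$.

Lemma 1 and the estimates in the proof of Lemma 3 give $V^*(2)\sim h(z,W(2))$. Both claims follow. □

### Proof of Lemma 4

Put $x_0=R_{t_1}+F+M$, $H=(1+\varepsilon)(M\Omega^2/2)^{1/3}$, and $x_1=x_0e^H$. Suppose that $R_{t_0}>Mx_1$. For $x\ge0$, define

$$L^*(x)=\max_t\{L(t)-\log(1+x/R_t)\}.$$

Let $s(x)$ be a maximizer, and put $y(x)=1/(x+R_{s(x)})$. The function $L^*$ is convex with subgradient $-y$. Thus $y$ is nonincreasing, and

$$\int_0^{x_1}y=L^*(0)-L^*(x_1)\le\Omega+1/M.\tag{4}$$

For each decoy measured in the interval, let $\beta_j$ be the value of $b_j$ just before its last measurement there. Fix $x$, put $s=s(x)$, and suppose that this last measurement occurs at $t>s$. Since $1/w_j$ is proportional to $b_j(1+b_j/R)$ and $b_j(s)\le\beta_j$, hypothesis (2) gives

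$$0\le\log\frac{\beta_j}{b_j(s)}\le L(t)-L(s)-\log\frac{1+\beta_j/R_t}{1+\beta_j/R_s}.$$

The right side decreases strictly in $\beta_j$ and is nonpositive at $\beta_j=x$. Hence $\beta_j\le x$. The right side is also at most

$$L^*(\beta_j)-L^*(x)-\log\frac{R_s+x}{R_s+\beta_j}\le\int_{\beta_j}^x\big(y(x')-y(x)\big)\,dx'.$$

From time $s$ on, this decoy is measured $1+\beta_j-b_j(s)\le1+\beta_j\log(\beta_j/b_j(s))$ times. A decoy with no measurement after $s$ is measured at most once from time $s$ on. Counting the times from $s$ to $t_1$ gives

$$\frac1{y(x)}-x=R_s\le x_0+\sum_{\beta_j\le x}\beta_j\int_{\beta_j}^x\big(y(x')-y(x)\big)\,dx'.\tag{5}$$

The summands are nonnegative, so (5) remains true if we add points to the list of $\beta_j$. Add $\lceil M^{1/3}\rceil$ copies of each $2^kx_0\le x_1$ with integer $k\ge-1$. The list now has $M'\le M+O(M^{2/3})$ points. Define

$$\Lambda(x)=\sum_j\beta_j(x-\beta_j)^+,\qquad I(x)=\int_0^x\Lambda'y,$$

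where $\Lambda'$ is the right derivative. On $[x_0,x_1]$, the added points ensure that $\Lambda(x)\ge M^{1/3}x^2/8$. There (5) yields

$$I\ge\frac1y+y\Lambda-2x\ge2\sqrt\Lambda-2x\ge(2-o(1))\sqrt\Lambda$$

uniformly as $M\to\infty$. Since $\Lambda'$ is nondecreasing,

$$\int_0^{x_1}y\ \ge\ \frac{I(x_0)}{\Lambda'(x_0)}+\int_{x_0}^{x_1}\frac{dI}{\Lambda'}\ =\ \frac{I(x_1)}{\Lambda'(x_1)}+\int_{(x_0,x_1]}I\,d\Big(-\frac1{\Lambda'}\Big).$$

The last expression is monotone in $I$. Substituting the lower bound on $I$ and reversing the integration by parts gives

$$\int_0^{x_1}y\ge(1-o(1))\int_{x_0}^{x_1}\Lambda^{-1/2}.$$

Finally, $\int_0^\infty\Lambda(x)x^{-3}dx=M'/2$, so Hölder's inequality gives

$$H=\int_{x_0}^{x_1}\frac{dx}x\le\Big(\int_{x_0}^{x_1}\Lambda^{-1/2}\Big)^{2/3}\Big(\frac{M'}2\Big)^{1/3}.$$

Thus $\int_0^{x_1}y\ge(1-o(1))(1+\varepsilon)^{3/2}\Omega$, contradicting (4) for large $M$. □

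### Proof of Theorem 2

Fix $M$, $N\le T$, and $\pi$. Suppose that $V^\pi(T)/V^*(N)\to0$ along a sequence of problems. We bound $T$.

Limits below are along this sequence, and implied constants may depend on $M,N,T,c$. We write $a\lesssim b$ for $a\le(1+o(1))b$. We pass to subsequences finitely many times, so that each discrete choice, including the order of measurements, is the same in every problem.

By Lemma 1, there is an alternative $B\ne A$ such that

$$U_0=o\big(h(g_B(0),\,w_A(0,n)+w_B(0,n))\big)\tag{6}$$

with $n=N$. When $N=2$, we can instead take $n=1$. To see this, apply Lemma 1 with $W$ equal to the largest of $w_A(0,2)$, $w_j(0,2)$, and $w_A(0,1)+w_j(0,1)$. By Lemma 2, the first two possibilities contribute only $O(U_0)$.

All other alternatives are decoys. For $i\in\{A,B\}$, define

$$p_i(t)=w_i(t,n-n_i(t)),\qquad p=p_A+p_B,\qquad P_t=h(g_B(t),p(t)).$$

**Step 1. Choosing a history.** We choose a history in each problem so that $U_t/P_t\to0$ at every time with $R_t\ge n$. This holds at time $0$ by (6). Suppose it holds at such a time $t$.

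Since $w_i(t)\ge p_i(t)$, Lemma 2 gives $h(g_B,\max\{p_A,p_B\})=o(h(g_B,p))$. Put $x=g_B/\sqrt p$. The ratio $f(-\sqrt2x)/f(-x)$ is bounded away from zero when $x$ is bounded above, so $x\to+\infty$. Then (1) gives

$$x^2\min\{p_A,p_B\}/p\to\infty.\tag{7}$$

In particular, neither $A$ nor $B$ has been measured $n$ times. So $P_{t+1}$ is defined and positive, and $\mathbb E_tP_{t+1}=P_t$.

Weight the law of the next observation by $P_{t+1}/P_t$, as in a Doob transform. Under the new law, $U_{t+1}/P_{t+1}$ has mean $U_t/P_t$. If a decoy is measured, its innovation remains standard normal.

If $A$ or $B$ is measured, write the fall in $g_B$ as $\sqrt uZ$. Let $Y\sim\mathcal N(0,p)$ be the total fall that would result from bringing both to $n$ measurements. Then $Z=\sqrt uY/p+Z'$, where $Z'$ is centered normal, independent of $Y$, and has variance at most one. The weighting is induced by $(Y-g_B)^+/P_t$. Under it, $(Y-g_B)/\sqrt p$ has density proportional to $ye^{-xy-y^2/2}$ on $y>0$. Hence $Z-\sqrt u\,g_B/p$ is tight.

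By Markov's inequality, we can therefore choose an outcome with $U_{t+1}/P_{t+1}\le2U_t/P_t$ and the following property:

- A measurement of a decoy moves its mean by $O(\sqrt u)$.
- A measurement of $A$ or $B$ lowers $g_B$ by $ug_B/p+O(\sqrt u)$.

**Step 2. Estimates along the history.** Divide the times with $R_t\ge n$ into at most three *epochs*, according to which of $A$ and $B$ have already been measured. Suppose $t$ and $t+1$ are in one epoch and $i\in\{A,B\}$ is measured at $t$. Then $b=b_i(t)\ge1$ and $m=n-n_i(t)\ge2$, so

$$\frac{p_i(t+1)}{p_i(t)}=\frac{(m-1)b}{m(b+1)}\ge\frac14.\tag{8}$$

Fix a reference time in an epoch. Choose units so that $p=1$ at that time, and let $z\to\infty$ be the value of $g_B$ there. Throughout the epoch, $p$ is bounded away from $0$ and $\infty$, and $g_B\sim zp$. By (7), $z^2p_A\to\infty$. For $j\ne A$, define

$$\gamma_j=g_j/z,\qquad q_j=\gamma_j^2/w_j,\qquad\mathcal E(\gamma,w)=-2z^{-2}\log h(z\gamma,w),\qquad\mathcal E_j=\mathcal E(\gamma_j,w_j).$$

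For $\gamma\ge0$, (1) gives

$$\begin{aligned}\mathcal E(\gamma,w)&\le(1+o(1))\gamma^2/w+o(1)&&\text{if }w\ge z^{-3},\\ \mathcal E(\gamma,w)&\ge\gamma^2/w-o(1)&&\text{if }w=O(1).\end{aligned}\tag{9}$$

Lemma 2 and $U_t\le P_t$ show that $\mathcal E_j\gtrsim p$ and $\mathcal E(\gamma_j,w_A)\gtrsim p$. Since $w_A\ge p_A\ge z^{-2}$, the second bound forces $\gamma_j>0$ and

$$\gamma_j^2\gtrsim p_Ap.\tag{10}$$

So $A$ has the largest posterior mean. Put $\ell(t)=-2z^{-2}\log\max_iv_i(t,R_t)$. The preceding bounds, and the values of measuring $A$ or $B$, give

$$p\lesssim\ell\lesssim\frac{p^2}{\max\{p_A,p_B\}}\le2p.\tag{11}$$

If $j\ne A$ is measured, then $\mathcal E_j\sim\ell$. Every $j\ne A$ has $q_j\gtrsim\ell$. This follows from (9) if $w_j\ge z^{-3}$, and from (10) otherwise.

It follows that the $O(\sqrt u)$ errors in Step 1 change a decoy's gap by a factor $1+o(1)$. Thus, for a decoy $j$ and times $s\le t$ in the epoch,

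$$\gamma_j(s)\sim\gamma_j(t)+p_A(s)-p_A(t).\tag{12}$$

We next need a comparison that remains valid for decoys with very large variances. Let $\gamma'=\gamma_j(t)+O(1)$ be positive, let $0<w'\le w_j(t)$, and put $r=(\gamma'^2/w')/q_j(s)$. We claim that

$$\mathcal E(\gamma',w')\ge(1-o(1))\,r\,\ell(s)-o(1).\tag{13}$$

If $r\ge1$, then (1) gives $\mathcal E(\gamma',w')\ge\mathcal E_j(s)+(r-1)q_j(s)-o(1)$, which implies (13).

Suppose $r<1$. Then $\gamma_j(s)-\gamma'=O(1)$. This is clear if $\gamma_j(s)$ is bounded or if $j$ is not measured in $[s,t)$. In the remaining case, (12) gives $\gamma'\sim\gamma_j(s)$, while $w'\le(1-1/T)w_j(s)$, contradicting $r<1$. Consequently

$$1-r=O(1/\gamma_j(s))=O(w_j(s)^{-1/2}).$$

By (1) and the inequality $\log(1+rx^2)\ge r\log(1+x^2)$,

$$z^2\mathcal E(\gamma',w')\ge rz^2\mathcal E_j(s)-(1-r)\log w_j(s)-O(1)\ge rz^2\ell(s)-O(1).$$

This proves (13). In particular, if decoy $j$ is measured at $t$, then for every earlier $s$ in the epoch,

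$$\frac{q_j(t)}{q_j(s)}\lesssim\frac{\ell(t)}{\ell(s)}.\tag{14}$$

**Step 3. Proof of (b).** Take $n=1$. By Step 1, only decoys are measured at times $0,\dots,T-2$. These times lie in one epoch, and $p\equiv1$.

By (12) and (14), inequality (2) holds with $L=\log\ell$, up to an error $o(1)$. We remove the error by adding to $L$ a linear function of $t$ with slope $o(1)$. By (11), $\max L-\min L\le\log2+o(1)$. For any fixed $\Omega>\log2$ and $\varepsilon'>0$, and for large $M$, Lemma 4 gives

$$T\le M(M+2)\exp\big((1+\varepsilon')(M\Omega^2/2)^{1/3}\big).$$

Taking $\Omega$ near $\log2$ and $\varepsilon'$ small proves (b).

**Step 4. Proof of (a).** Take $n=N$, $\varepsilon_0=10^{-6}$, and $K=10^{13}$. Call $t$ *early* if $R_t\ge KN$. Within an epoch, $p$ can fall through a number of scales that grows with $N$. The following claim, proved in Step 5, helps to confine the decoys to a bounded number of them.

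*Claim.* Let $s_0$ begin an epoch. If a decoy is measured at an early time $t$ of that epoch and $p_A(t)\ge(1-\varepsilon_0)p(t)$, then $p(t)>p(s_0)/16$.

Let $s_1$ be the first time in the epoch, if any, with $p_A<(1-\varepsilon_0)p$. By (10), $p_A(s_1)\lesssim(1-\varepsilon_0/2)\gamma_j(s_1)$. So (12) gives $\gamma_j(t)\gtrsim(\varepsilon_0/2)\gamma_j(s_1)$ for every decoy $j$ and every $t\ge s_1$ in the epoch. If $j$ is measured at $t$, then (11) and (14) give

$$\varepsilon_0^2/4\lesssim2p(t)/p(s_1),\qquad\text{and hence}\qquad p(t)\ge p(s_1)/K.$$

Together with the claim, this shows that all early measurements of decoys lie in at most six intervals of early times. Each interval is contained in one epoch, and $p$ varies on it by a factor of at most $K$.

Normalize at the end of such an interval, so that $1\le p\le K$ on it. By (12), (10), and (8),

$$\log\frac{\gamma_j(t)}{\gamma_j(t+1)}\le\frac{p_A(t)-p_A(t+1)}{\sqrt{p_A(t+1)}}+o(1)\le3\Big(\sqrt{p_A(t)}-\sqrt{p_A(t+1)}\Big)+o(1).$$

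Thus (14) yields (2) with $L=\log\ell-6\sqrt{p_A}$, after removing an $o(1)$ error as before. By (11), the range of $L$ is bounded by an absolute constant.

Apply Lemma 4 with $F=2N$, replacing $M$ by a large absolute constant if $M$ is small. Since $R_{t_1}\ge N$, we get $\log(R_{t_0}/R_{t_1})\le C_1M^{1/3}$ for an absolute constant $C_1$.

At most $2N+6$ early steps remain: those that measure $A$ or $B$, and the last step of each interval. Each lowers $\log R_t$ by at most $2/(KN)$. Therefore $\log(T/(KN))\le6C_1M^{1/3}+1$, which proves (a).

**Step 5. Proof of the claim.** Suppose the claim fails at time $\tau$. We construct another continuation from $\tau$, on which the policy collects more value than $U_\tau$ allows.

Normalize at $\tau$. Then $U_\tau\le e^{-z^2/2}$, $\ell(\tau)\lesssim1/(1-\varepsilon_0)$, and $\gamma_j(\tau)\ge0.9$ for all $j\ne A$. By (8), some earlier time $s$ in the epoch has $16\le p(s)\le64$.

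Call $j\ne A$ *near* if $\gamma_j(\tau)\le64$, and *far* otherwise. The challenger $B$ is near. Since $q_j(\tau)\gtrsim1$, a near alternative has $w_j(\tau)=O(1)$ and $\gamma_j(\tau)/w_j(\tau)\ge1/65$.

Suppose a far alternative has not been measured since $\tau$ and its $\gamma_j$ has fallen by at most $1$. Then (12) and (13), applied between $s$ and $\tau$, give

$$\mathcal E_j\gtrsim16(63/128)^2>3.\tag{15}$$

For any number $\xi$, the martingale property of $U$ provides an innovation within $1$ of $\xi$ for which $U_{t+1}\le U_t/\varphi(|\xi|+1)$. So, when $u=O(1)$ and $d=O(\sqrt u)$, we can move the measured mean by $zd+O(1)$ while multiplying $U$ by at most $\exp(z^2(d^2/u+o(1))/2)$. Call $d^2/u$ the *cost* of the move. If $k$ is the total cost since $\tau$, then

$$U_t\le\exp\big(-z^2(1-k-o(1))/2\big).\tag{16}$$

Start with $D=0$ and apply these rules, where $u$ is the step variance of the policy's next measurement.

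1. If $A$ is measured, put $u'=\min\{u,1/10-D\}$. Lower its mean by $zu'/100$, at cost at most $10^{-4}u'$. Add $u'$ to $D$, and stop if $D=1/10$.
2. If $j\ne A$ is measured and $w_j-u\ge1/2$, raise its mean by $zu\gamma_j/w_j$, at cost $q_ju/w_j$.
3. If $j\ne A$ is to be measured and $w_j-u<1/2$, stop.

Let $q$ denote $q_j$ for the most recently selected $j\ne A$. Let $n'$ count the measurements of $A$ since $\tau$. We show by simultaneous induction that only $A$ and near alternatives are selected, that $A$ keeps the largest mean, that $R_t\ge10^7N$, and that

$$k+q\le\ell(\tau)-5\cdot10^{-5}D+3\cdot10^{-7}n'/N+o(1).\tag{17}$$

Before we stop, $w_A\ge p_A\ge1-\varepsilon_0-D>0.8$. Hence $n'\le N$, and (17) implies $q\le2$.

*Gaps.* For near $j$, rules 1 and 2 preserve $(\gamma_j+D/100)/w_j\gtrsim1/65$. Rule 2 leaves $w_j\ge1/2$, and the numerator then stays fixed, up to $o(1)$, until $j$ is measured again. Since $D/100\le10^{-3}$, every near alternative always satisfies

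$$\gamma_j\ge1/200,\qquad\gamma_j/w_j\ge1/100.\tag{18}$$

So $A$ keeps the largest mean.

*Selections.* At $\tau$ the least exponent is $\ell(\tau)<2$. At later times, the alternative defining $q$ has variance at least $1/(2T)$, so by (9) its exponent is $q+o(1)$. Thus (15) excludes far alternatives. By (9), selecting a near alternative increases $q$ by at most $o(1)$, and the first selection has $q\le\ell(\tau)+o(1)$. A selected $j$ also has $\mathcal E_j\le\mathcal E(\gamma_j,w_A)+o(1)$, so (9) and (18) give $w_j\gtrsim0.8$.

*Inequality (17).* Up to $o(1)$, rule 2 multiplies $q$ by $1-u/w_j$ and leaves $k+q$ unchanged. Under rule 1, the move lowers $q$ by at least $1.5\cdot10^{-4}u'$, by (18). The shorter horizon then multiplies $q$ by at most $R_t/(R_t-1)$, which adds at most $3\cdot10^{-7}/N$. This preserves (17).

*Budget.* Since $u/w_j\ge1/R_t$, rule 2 does not increase $q/R_t$, up to $o(1)$. The at most $N$ uses of rule 1 multiply this ratio by at most $1.01$ in total. Just after rule 2, (18) gives $q\ge5\cdot10^{-5}$, so $R_t\ge10^{-5}R_\tau\ge10^8N$. At most $N$ uses of rule 1 follow, so $R_t\ge10^7N$ throughout.

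This completes the induction. The budget cannot run out, so the construction stops.

If it stops under rule 1, then Lemma 2, (16), and (17) give

$$1\lesssim k+q\le\frac1{1-10^{-6}}-5\cdot10^{-6}+3\cdot10^{-7}+o(1),$$

which is false.

If it stops under rule 3, averaging Lemma 2 over the next observation gives

$$U_t\ge c^Th\big(g_j,u+w_A(t+1)\big)\ge c^Th(g_j,w_j+0.3).$$

By (16), (18), and $w_j\gtrsim0.8$,

$$1\lesssim k+\frac{\gamma_j^2}{w_j+0.3}=k+q-0.3\Big(\frac{\gamma_j}{w_j}\Big)^2\frac{w_j}{w_j+0.3}\le k+q-2\cdot10^{-5}.$$

This again contradicts (17). The claim follows, and with it the theorem. □
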